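\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\allowdisplaybreaks

\title{\LARGE \bf A Spectral Obstruction to Faithful Markov Chain Models of Volume-Preserving Control Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether the state space of a discrete-time control system can be partitioned into small cells so that a Markov chain on the cells correctly predicts the effect of every feedback law that is constant on cells. Linear programming methods for optimal transport search over exactly these laws. We study systems whose finitely many inputs act by volume-preserving diffeomorphisms of a closed manifold and affect the next state almost everywhere. If the system has a spectral gap, and either has no invariant distribution or acts by isometries, we prove that this is impossible. The worst-case error over a fixed horizon stays bounded away from zero, however one chooses the measurable cells and the local transition probabilities. Local controllability of the lifted system on densities implies the spectral gap. For systems $x\mapsto F(x)+u$ on the two-dimensional torus, with $F$ a smooth area-preserving diffeomorphism and a sufficiently fine two-dimensional grid of inputs, we obtain a complete answer: such partitions exist if and only if $F$ is affine or a shear.
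\end{abstract}

\section{INTRODUCTION}

In this paper, we study how well a finite controlled Markov chain can stand in for a nonlinear control system. The usual construction is Ulam's \cite{ulam}: one divides the state space into cells and records, for each input, the fraction of each cell that is sent into each other cell. Such chains have been used for stabilization \cite{rv}. Elamvazhuthi, Grover and Berman \cite{egb} use them to transport one probability measure to another. They solve a linear program on the chain, and they ask what can be guaranteed when the resulting controller is applied to the original system.

The program in \cite{egb} searches over all feedback laws that are constant on cells, including laws that change from each cell to the next. A guarantee for all costs and targets would follow if the predictions of the chain became accurate uniformly over these laws. We call a sequence of chains with this property {\it faithful}. Since the cells can be chosen freely, it is natural to ask whether some choice, adapted to the dynamics, is faithful. We have not found this question in the literature.

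For a single map, adapted partitions can do very well. The Markov partitions of a hyperbolic toral automorphism give exact chains \cite{aw}, and Markov partitions have been used to justify Ulam's method for Anosov maps \cite{froyland}. For Markov decision processes without constraints, optimal policies of quantized models are nearly optimal when the transitions are weakly continuous \cite{syl}. See \cite{bbk} for mean-field problems in which the policy also observes the current distribution. With constraints, the policy guarantees of \cite{saldi} require continuity in total variation, which deterministic systems lack. None of these results says whether faithful chains exist.

The closest obstruction that we know comes from ergodic theory. Ioana and Shalom \cite{is} show that certain actions on homogeneous spaces admit no almost invariant measures that concentrate near the diagonal without charging it. This excludes fine partitions whose cells are nearly permuted. A faithful chain need not come close to permuting its cells, as Markov partitions show, so their argument does not apply here. We do borrow the idea of magnifying pairs of nearby points.

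Our main result, Theorem \ref{thm:main}, concerns volume-preserving diffeomorphisms of a closed manifold, with inputs that affect the next state almost everywhere. It states that there are no faithful chains if the system has a spectral gap and either has no invariant distribution or acts by isometries. The cells may be arbitrary Borel sets of unrelated sizes, and the transition probabilities need not be Ulam's. First, we show that faithfulness makes the past and the future nearly independent given the present cell. Next, we use the spectral gap to find a common length scale for the cells. We then show that at this scale the independence forces the cells to be points, which is a contradiction. Finally, we give an elementary sufficient condition for faithfulness, and combine the two results to classify smooth area-preserving systems with additive control on the two-dimensional torus.

\section{NOTATION AND TERMINOLOGY}

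Let $X\subset\R^D$ be a smooth, compact, connected manifold of dimension $d$ without boundary. Its normalized volume is $m$, and its tangent space at $x$ is $\cT_x\subset\R^D$. We write $\|\cdot\|$ and $\|\cdot\|_1$ for the norms of the complex spaces $L^2(m)$ and $L^1(m)$, and $\rightharpoonup$ for weak convergence in $L^2(m)$. The $1$-Wasserstein distance is denoted by $W$. The space $\mathcal P(\R^D)$ of probability measures carries the narrow topology, and $\hat\gamma(\alpha)=\int \exp(\mathrm i\alpha\cdot z)\,d\gamma(z)$.

For a $C^1$ diffeomorphism $S$ of $X$ and $\alpha\in\R^D$, let $S_*(x)\alpha\in\cT_{Sx}$ be the gradient at $Sx$ of $y\mapsto\alpha\cdot S^{-1}y$. On $\cT_x$, the map $S_*(x)$ is the inverse transpose of $DS(x)$, and $(S'S)_*(x)=S'_*(Sx)S_*(x)$.

A {\it partition} of $X$ consists of finitely many Borel {\it cells} $\Omega_i$ of positive measure. A {\it cell function} is constant on each cell. The operator $E$ replaces a function by its averages over the cells, and
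\[
\Cov(f,g)=E(fg)-(Ef)(Eg).
\]
For functions bounded by $1$,
\begin{equation}\label{eq:cov}
|\Cov(f,g)-\Cov(f',g')|\le 2E|f-f'|+2E|g-g'|.
\end{equation}

Sequences of partitions are indexed by $j$, which we often suppress. For functions, $o(1)$ denotes a uniformly bounded sequence that tends to zero in $L^1$ as $j\to\infty$. If the largest cell diameter tends to zero, then $E\chi\to\chi$ for each $\chi\in L^2$, since this holds for continuous $\chi$. Hence $E$ does not change weak limits, and
\begin{equation}\label{eq:pull}
E(\chi f_j)=\chi Ef_j+o(1)
\end{equation}
for fixed bounded $\chi$ and uniformly bounded $f_j$.

\section{PROBLEM FORMULATION}

Consider the system $x_{n+1}=T(x_n,u_n)$ with a finite input set $\tilde U=\{u^1,\dots,u^{n_u}\}$, and put $T_k=T(\cdot,u^k)$. A {\it Markov model of resolution $h$} is a partition with cells of diameter at most $h$, together with stochastic matrices $p^1,\dots,p^{n_u}$ that are local in the sense that
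\[
p^k_{ii'}>0\quad\Longrightarrow\quad \operatorname{dist}(T_k\Omega_i,\Omega_{i'})\le h .
\]
The {\it Ulam model} has $p^k_{ii'}=m(\Omega_i\cap T_k^{-1}\Omega_{i'})/m(\Omega_i)$. Models built by mapping sample points of each cell are also included.

A {\it cell law} $\lambda$ applies the input $u^k$ with probability $\lambda_n^{k,i}$ when the state is in $\Omega_i$ at time $n$. It can drive both the system and the chain. We start the system from $m$ and the chain from the masses $m(\Omega_i)$. The state of the chain is represented by a point $\tilde x_n$ drawn uniformly from its current cell. Let $\mu_N$ and $\tilde\mu_N$ be the laws of $x_N$ and $\tilde x_N$, and define
\[
\err_N=\sup_\lambda W(\mu_N,\tilde\mu_N).
\]

The linear program of \cite{egb} minimizes a running cost $c$ on the Ulam model, subject to $\tilde\mu_N$ having the cell masses of a target $\mu^f$. Its variables are the products $\tilde\mu_n(\Omega_i)\lambda_n^{k,i}$. It can select a law that the chain predicts badly, as the following example on an interval shows.

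Let $T(x,u)=F(x)+u$ on $[0,100]$, with $\tilde U=\{0,4\}$. Here $F$ is a smooth increasing map into $[0,96]$ that equals $x/2+10$, $2x$, $x/2+30$ and $x/2+50$ on $[0,2]$, $[10,15]$, $[20,26]$ and $[28,34]$, respectively. Let $x_0$ be uniform on $[0,2]$. Then
\begin{align*}
x_2&=x_0+20+2u_0+u_1,\\
x_3&=x_0/2+40+6u_0+u_1/2+u_2 .
\end{align*}
Take $N=3$, $c=(x-u)^2$, and $\mu^f$ uniform on $\{40,44,64,68\}+[0,1]$. On the grid of mesh $1/q$, $q\in\mathbb N$, the chain merges adjacent pairs of cells, splits them evenly, and merges them again. The constraint says that $u_1=0$ and that, at times $0$ and $2$, half the mass of each pair receives the input $4$. The unique optimum gives this input to the right-hand cell of each pair. The true system then has $u_2=u_0$, so it misses two of the four target intervals for every $q$.

In this example a different partition would remove the error. We ask whether that is always so.

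\begin{problem}\label{prob}
(\textbf{Existence of faithful models}) Call a sequence of Markov models faithful if their resolutions $h_j$ tend to zero and $\err_N\to0$ for every fixed $N$. Which systems admit a faithful sequence?
\end{problem}

From now on, the maps $T_k$ are $C^1$ diffeomorphisms of $X$ that preserve $m$. We will use the following assumptions.

\smallskip\noindent
(A0) {\it Effective inputs.} For almost every $x$, the points $T_kx$ are not all equal.

\smallskip\noindent
(A1) {\it Spectral gap.} There is no sequence $f_l\rightharpoonup0$ with $\|f_l\|=1$ and $\|f_l\circ T_k-f_l\|\to0$ for all $k$.

\smallskip\noindent
(A2) {\it No invariant distribution.} No invariant set of positive measure carries a measurable field of subspaces $\{0\}\ne V(x)\subsetneq\cT_x$ with $DT_k(x)V(x)=V(T_kx)$ almost everywhere for all $k$.

\smallskip
By taking orthogonal complements, we may replace $DT_k$ by $(T_k)_*$ in (A2).

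\section{NONEXISTENCE OF FAITHFUL MODELS}\label{sec:non}

In this section, we give a negative answer to Problem \ref{prob} under these assumptions. Up to Theorem \ref{thm:main}, we assume (A0) and (A1) and suppose that a faithful sequence is given. Let $\cS^+$ be the set of finite compositions of the $T_k$, including the identity, and let $\cS^-$ be the set of their inverses.

\begin{proposition}\label{prop:ci}
Fix $S^-\in\cS^-$ and $S^+\in\cS^+$. Then
\[
\|\Cov(f\circ S^-,f'\circ S^+)\|_1\to0,
\]
uniformly over cell functions $f,f'$ bounded by $1$.
\end{proposition}

\begin{proof}
Fix input indices $k_0,\dots,k_{N-1}$ and put $S_n=T_{k_{n-1}}\cdots T_{k_0}$. Let $x_n$ and $\tilde x_n$ be the runs of the system and the chain under these inputs, with $\tilde x_0=x_0$. Locality gives $|\tilde x_n-x_n|=O(h)$. We claim that
\begin{equation}\label{eq:multi}
\mathbb E\prod_{n<N}f_n(x_n)-\mathbb E\prod_{n<N}f_n(\tilde x_n)\to0,
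\end{equation}
uniformly over cell functions bounded by $1$. By multilinearity, we may assume that $0\le f_n\le1$.

By (A0), almost every point lies in an open ball $B$ for which there are indices $l_n$ with
\[
T_{l_n}S_n\bar B\cap S_{n+1}\bar B=\emptyset,\qquad n<N.
\]
Define a cell law as follows. At time $n$, in cells that meet $S_nB$, use $k_n$ with probability $f_n$ and $l_n$ otherwise. In all other cells use $k_n$. Let $\chi$ be Lipschitz with compact support in $B$, and put $\phi=\chi\circ S_N^{-1}$.

If a run of the system or the chain deviates from $(k_n)$ for the last time at $n$, it ends within $O(h)$ of $S_NS_{n+1}^{-1}T_{l_n}S_n\bar B$. For small $h$, it therefore ends outside the support of $\phi$. A run that never deviates and ends in this support lies in $S_nB$ at each time $n$. Consequently,
\[
\int\phi\,d\mu_N=\mathbb E\Big[\phi(x_N)\prod_{n<N}f_n(x_n)\Big],
\]
and the same identity holds for the chain. We have $\phi(x_N)=\chi(x_0)$ and $\phi(\tilde x_N)=\chi(x_0)+O(h)$. Faithfulness thus gives \eqref{eq:multi} with the extra weight $\chi(x_0)$. Finite sums of such weights approximate $1$ in $L^1$, which proves the claim.

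Now choose the inputs and times $p\le q<N$ so that $S_p^{-1}=S^-$ and $S_qS_p^{-1}=S^+$. Put $g=f\circ S^-$ and $g'=f'\circ S^+$. Apply \eqref{eq:multi} to $f(x_0)\varphi(x_p)f'(x_q)$, where $\varphi$ is a cell function bounded by $1$. For the system, the expectation is $\int\varphi E(gg')\,dm$. For the chain, the Markov property gives $\int\varphi\,raa'\,dm$. Here $r$ is the density of $\tilde x_p$, and $a$ and $a'$ are the conditional means of $f(\tilde x_0)$ and $f'(\tilde x_q)$ given the cell at time $p$. Taking the supremum over $\varphi$ yields
\[
\|E(gg')-raa'\|_1\to0 .
\]
The special cases $f=f'=1$, then $f'=1$, and then $f=1$ show that $r-1$, $a-Eg$ and $a'-Eg'$ tend to zero in $L^1$. The result follows.
\end{proof}

We will apply Proposition \ref{prop:ci} to the functions
\[
E_Sf=\big(E(f\circ S^{-1})\big)\circ S .
\]
The value $E_Sf(x)$ is the best estimate of $f(x)$ from the cell of $Sx$.

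Next we record what is needed from the spectral gap. Let $\Av_M^+$ denote the average over $S=T_{k_n}\cdots T_{k_1}$, where $n$ is uniform in $\{1,\dots,M\}$ and the indices are independent and uniform. Let $\Av_M^-$ denote the average over the inverses of these maps. Put $A_Mf=\Av_M^+f\circ S$, so that $A_M^*f=\Av_M^-f\circ S$. Let $\Pi$ be the orthogonal projection onto the functions that are invariant under every $T_k$, and let $\delta_M$ be the operator norm of $A_M-\Pi$.

\begin{lemma}\label{lem:gap}
(i) The projection $\Pi$ has finite rank, $\|\Pi f\|^2\le C_0\|f\|_1^2$ for some $C_0\ge1$, and $\delta_M\to0$.

(ii) If $f_j\rightharpoonup0$ and $|f_j|\le2$, and the measurable functions $c_S$ are bounded by $1$ and independent of $j$, then
\[
\limsup_j\big\|\Av_M^\pm\, c_S\,(f_j\circ S)\big\|^2\le4\delta_M .
\]
\end{lemma}

\begin{proof}
(i) By (A1), there is no infinite orthonormal sequence of invariant functions. Hence $\Pi$ averages over finitely many invariant sets, which gives $C_0$. Also,
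\[
\|g-\Pi g\|^2\le \frac{C}{n_u}\sum_k\|g\circ T_k-g\|^2
\]
for some $C$. Otherwise there would be an asymptotically invariant sequence of unit vectors in $\ker\Pi$, and its only possible weak limit is zero. With $P=A_1$, the right side equals $2C\operatorname{Re}\langle g-Pg,g\rangle$. For $g=A_Mf=M^{-1}\sum_{n=1}^MP^nf$, this is at most $4C\|f\|^2/M$, and $\Pi g=\Pi f$.

(ii) We use the tensor-square argument familiar from weak mixing. Pass to a subsequence that attains the upper limit and along which
$(f_j\circ S)\overline{(f_j\circ S')}\rightharpoonup\kappa_{S,S'}$
for the finitely many pairs $S,S'$ involved. Expanding the square bounds the limit by $(\Av\|\kappa_{S,S'}\|^2)^{1/2}$, where $S$ and $S'$ are averaged independently. Moreover,
\[
\Av\|\kappa_{S,S'}\|^2=\lim_j\lim_l\big\|\Av_M^\pm(f_j\bar f_l)\circ S\big\|^2 .
\]
For fixed $j$, we have $f_j\bar f_l\rightharpoonup0$, so $\Pi(f_j\bar f_l)\to0$. Since $\|f_j\bar f_l\|\le4$, the right side is at most $(4\delta_M)^2$.
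\end{proof}

A general partition may involve many unrelated length scales, even within one cell. The next result supplies a single scale at which to magnify. Let $x$ have law $m$, let $x'$ be uniform in the cell of $x$, and put $r_j=|x-x'|$. Fix $t_0=1/(32C_0)$ and choose $\rho_j>0$ with
\begin{equation}\label{eq:quantile}
\mathbb P(r_j>\rho_j)\le t_0\le\mathbb P(r_j\ge\rho_j).
\end{equation}

\begin{proposition}\label{prop:tight}
The random variables $r_j/\rho_j$ are tight.
\end{proposition}

\begin{proof}
Take any subsequence along which they converge in law in $[0,\infty]$, and let $\epsilon\le t_0$ be the limiting mass at $\infty$. We must show that $\epsilon=0$. If $R_j\rho_j\to0$ slowly enough, the law of $R_jr_j$ tends to the measure with mass $1-\epsilon$ at $0$ and mass $\epsilon$ at $\infty$. Put $\tau(x)=\mathbb P(R_jr_j>1\mid x)$, so that $\|\tau\|_1\to\epsilon$.

Fix $\theta\in\R^D$ and let $e(x)=\exp(\mathrm iR_j\theta\cdot x)$. For fixed $S$, the function $\theta\cdot S^{-1}$ is Lipschitz, and $R_jr_j\mathbf 1_{\{R_jr_j\le1\}}\to0$ in probability. Hence
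\[
|e-E_Se|\le2\,\tau\circ S+o(1).
\]
Put $w=e-Ee$ and $v^\pm=e-E_{S^\pm}e$. Proposition \ref{prop:ci} gives $\langle(1-E)(e-v^-),e-v^+\rangle\to0$. That is, up to a term that tends to zero,
\[
\|w\|^2=\langle w,v^+\rangle+\langle v^-,w\rangle-\langle v^-,v^+\rangle+\langle Ev^-,v^+\rangle .
\]
We insert the pointwise bounds and average independently over $S^-$ and $S^+$. The right side is then bounded, up to a term that tends to zero, by four times
\[
2\langle\tau,A_M\tau\rangle+\langle A_M^*\tau,A_M\tau\rangle+\langle EA_M^*\tau,A_M\tau\rangle .
\]
Each inner product is at most $\|\Pi\tau\|^2+2\delta_M$. Letting $j\to\infty$ and then $M\to\infty$, we obtain $\limsup_j\|w\|^2\le16C_0\epsilon^2$ for every $\theta$.

On the other hand, $\|w\|^2=1-\mathbb E\cos(R_j\theta\cdot(x-x'))$. Its average over a standard Gaussian $\theta$ is $1-\mathbb E\exp(-R_j^2r_j^2/2)$, which tends to $\epsilon$. The reverse Fatou lemma gives $\epsilon\le16C_0\epsilon^2\le\epsilon/2$.
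\end{proof}

We can now magnify the cells. Let $\gamma_{j,x}$ be the law of $(x'-x)/\rho_j$ given $x$. The averages $\int\gamma_{j,x}\,dm$ are tight, so the laws of $(x,\gamma_{j,x})$ are tight on $X\times\mathcal P(\R^D)$. Pass to a subsequence along which they converge to $m(dx)Q_x(d\gamma)$. For every bounded continuous $\Phi$,
\begin{equation}\label{eq:young}
\Phi(x,\gamma_{j,x})\rightharpoonup\int\Phi(x,\gamma)\,Q_x(d\gamma).
\end{equation}
The distance from $x'-x$ to $\cT_x$ is $O(h_jr_j)$, so $\gamma$ is almost surely supported in $\cT_x$. The function $\gamma\mapsto(\gamma\otimes\gamma)\{|z-z'|\ge1\}$ is upper semicontinuous. By \eqref{eq:quantile}, its mean in the limit is at least $t_0$. Thus the set $G$ of points $x$ for which $Q_x$ is not concentrated on Dirac measures satisfies
\begin{equation}\label{eq:G}
m(G)>0 .
\end{equation}
The rest of the argument contradicts \eqref{eq:G}.

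Put $e_\alpha(x)=\exp(\mathrm i\alpha\cdot x/\rho_j)$, $\psi_j(x,\alpha)=\hat\gamma_{j,x}(\alpha)$, and
\[
\omega_j(x,t)=\int\min(2,t|z|)\,d\gamma_{j,x}(z).
\]
Then $|\psi_j(x,\alpha)-\psi_j(x,\beta)|\le\omega_j(x,|\alpha-\beta|)$. Let $\psi$ and $\omega$ be the limits given by \eqref{eq:young}. They satisfy the same inequality, and $\omega(x,\cdot)$ is continuous, nondecreasing and zero at $0$. We have $Ee_\alpha=e_\alpha\psi_j(\cdot,\alpha)$. A first-order expansion of $\alpha\cdot S^{-1}$, together with Proposition \ref{prop:tight}, gives
\begin{equation}\label{eq:key}
E_Se_\alpha(x)=e_\alpha(x)\,\psi_j\big(Sx,S_*(x)\alpha\big)+o(1).
\end{equation}

We need a weight that makes the decay of $\omega$ uniform in space. Choose a decreasing sequence $t_l\in(0,1]$, $l\ge1$, with $\int\omega(y,t_l)\,dm\le4^{-l}$. By the Borel--Cantelli lemma, for almost every $y$ there is a least $l(y)$ such that $\omega(y,t_l)\le2^{-l}$ for all $l\ge l(y)$. Discard an invariant null set and put $s(y)=1/t_{l(y)}$. Since $t_lt_{l(y)}\le t_{\max(l,l(y))}$,
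\begin{equation}\label{eq:weight}
s(y)\,t\le t_l\quad\Longrightarrow\quad\omega(y,t)\le2^{-l}.
\end{equation}
Let $L^\pm(x)$ be the set of limits of sequences $\beta_n\in\cT_x$ for which there are $S_n\in\cS^\pm$ with
\[
s(S_nx)\,|(S_n)_*(x)\beta_n|\to0 .
\]
These sets are closed under multiplication by real numbers. They consist of the linear coordinates on a magnified cell that can be read off from future or past cells.

\begin{lemma}\label{lem:split}
Suppose that (A2) holds or that the $T_k$ are isometries. Then there is a measurable set $Y$ with the following properties.

(i) For almost every $x\notin Y$, each of $L^+(x)$ and $L^-(x)$ spans $\cT_x$.

(ii) For every $\epsilon>0$ there is $\Lambda$ such that, for all $S\in\cS^+\cup\cS^-$,
\[
m\{x\in Y:\|S_*(x)\|>\Lambda\}\le\epsilon .
\]
\end{lemma}

\begin{proof}
For isometries, take $Y=X$. Otherwise fix a sign, and let $V^\pm(x)$ be the span of $L^\pm(x)$. The graph of $L^\pm$ is Borel, so $V^\pm$ is measurable. For $S\in\cS^\pm$, the chain rule gives $V^\pm(Sx)\subset S_*(x)V^\pm(x)$. The dimensions of the two sides have the same integral, so equality holds almost everywhere. By (A2), $V^\pm(x)$ is almost everywhere either $\{0\}$ or $\cT_x$. Let $Y^\pm$ be the invariant set on which it is $\{0\}$, and put $Y=Y^+\cup Y^-$. Then (i) holds.

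For $x\in Y^\pm$, let $K(x)$ be the closed convex hull of
\[
\bigcup_{S\in\cS^\pm}\{\beta\in\cT_x: s(Sx)|S_*(x)\beta|\le1\}.
\]
This union is bounded, since normalizing an unbounded sequence in it would produce a unit vector in $L^\pm(x)$. Hence $K(x)$ is a symmetric convex body. For $S\in\cS^\pm$, we have $K(Sx)\subset S_*(x)K(x)$, and $S_*(x)$ preserves volume. Thus $\operatorname{vol}K(Sx)\le\operatorname{vol}K(x)$. The two sides have the same distribution, so they agree almost everywhere, and therefore $K(Sx)=S_*(x)K(x)$.

The norms with unit balls $K(x)$ are thus invariant under the $T_k$ and their inverses. If $C(x)$ is their constant of equivalence with the Euclidean norm, then $\|S_*(x)\|\le C(x)C(Sx)$. This gives (ii).
\end{proof}

The next two propositions treat the complement of $Y$ and the set $Y$ itself.

\begin{proposition}\label{prop:off}
We have $m(G\setminus Y)=0$.
\end{proposition}

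\begin{proof}
Put $\Delta(\gamma;\alpha,\beta)=|\hat\gamma(\alpha+\beta)-\hat\gamma(\alpha)\hat\gamma(\beta)|$, so that $\Delta(\gamma_{j,x};\alpha,\beta)=|\Cov(e_\alpha,e_\beta)|(x)$. By \eqref{eq:key},
\[
|e_\alpha-E_Se_\alpha|(x)\le\omega_j(Sx,|S_*(x)\alpha|)+o(1).
\]
We use \eqref{eq:cov} to compare $\Cov(e_\alpha,e_\beta)$ with $\Cov(E_{S^-}e_\alpha,E_{S^+}e_\beta)$, which is $o(1)$ by Proposition \ref{prop:ci}. Taking weak limits gives
\begin{align*}
\int\Delta(\gamma;\alpha,\beta)\,Q_x(d\gamma)\le{}&2\omega(S^-x,|S^-_*(x)\alpha|)\\
&+2\omega(S^+x,|S^+_*(x)\beta|).
\end{align*}
Outside one null set, this holds for all $S^\pm\in\cS^\pm$ and all rational $\alpha,\beta$, and hence for all $\alpha,\beta$ by continuity. By \eqref{eq:weight}, the left side vanishes when $\alpha\in L^-(x)$ and $\beta\in L^+(x)$.

Fix a typical $x\notin Y$, and choose bases $(\alpha_a)\subset L^-(x)$ and $(\beta_b)\subset L^+(x)$ of $\cT_x$ consisting of unit vectors. Apply the last conclusion to their rational multiples. For $Q_x$-almost every $\gamma$, a random vector $Z\in\cT_x$ with law $\gamma$ then has $\alpha_a\cdot Z$ independent of $\beta_b\cdot Z$ for each pair $a,b$.

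We show that $Z$ has a second moment by a tail-squaring argument in the style of Fernique \cite{fernique}. Choose $C>1$ such that $|z|\le C\max_a|\alpha_a\cdot z|$ and $|z|\le C\max_b|\beta_b\cdot z|$ on $\cT_x$. If $|Z|>Ct$, then $|\alpha_a\cdot Z|>t$ and $|\beta_b\cdot Z|>t$ for some pair. Hence $H(t)=d^2\,\mathbb P(|Z|>t)$ satisfies $H(Ct)\le H(t)^2$. Once $H(t)\le1/2$, we obtain $H(C^nt)\le2^{-2^n}$, so $\mathbb E|Z|^2<\infty$.

The covariance form of $Z$ vanishes on every pair $(\alpha_a,\beta_b)$. Since both families are bases, it is zero, and $\gamma$ is a Dirac measure.
\end{proof}

On $Y$, a single past or future cell need not locate the state within its present cell. We average over many input sequences instead.

\begin{proposition}\label{prop:on}
We have $m(G\cap Y)=0$.
\end{proposition}

\begin{proof}
Fix $\alpha\in\R^D$ and define
\[
\phi^\pm_{M,j}(x)=\mathbf 1_Y(x)\Av^\pm_M\psi_j(Sx,S_*(x)\alpha).
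\]
Define $\phi_M^\pm$ in the same way with $\psi$ in place of $\psi_j$. We claim that
\begin{equation}\label{eq:strong}
\lim_{M\to\infty}\limsup_j\|\phi^\pm_{M,j}-\phi^\pm_M\|_1=0 .
\end{equation}
Given $\epsilon>0$, take $\Lambda$ from Lemma \ref{lem:split} and $t>0$ with $\int\omega(y,t)\,dm\le\epsilon$. Divide the closed ball of radius $\Lambda|\alpha|$ in $\R^D$ into finitely many Borel sets $B_a$ of diameter at most $t$, and pick $\eta_a\in B_a$. Put $f_{j,a}=\psi_j(\cdot,\eta_a)-\psi(\cdot,\eta_a)$, so that $f_{j,a}\rightharpoonup0$. Let $c_{S,a}$ be the indicator of $\{x\in Y:S_*(x)\alpha\in B_a\}$. Then $\phi^\pm_{M,j}-\phi^\pm_M$ differs from
\[
\sum_a\Av^\pm_M\,c_{S,a}\,(f_{j,a}\circ S)
\]
by a function whose $L^1$ norm has upper limit at most $4\epsilon$. The number of indices $a$ does not depend on $M$, so Lemma \ref{lem:gap}(ii) proves \eqref{eq:strong}.

Averaging Proposition \ref{prop:ci} over $S^\pm$ and using \eqref{eq:pull} and \eqref{eq:key}, we obtain
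\[
\Cov\big(e_\alpha\phi^-_{M,j},\overline{e_\alpha\phi^+_{M,j}}\big)=o(1).
\]
The functions $\phi_M^\pm$ do not depend on $j$, so \eqref{eq:pull} also gives
\[
\Cov\big(e_\alpha\phi^-_{M},\overline{e_\alpha\phi^+_{M}}\big)=\phi^-_M\overline{\phi^+_M}\,\big(1-|\psi_j(\cdot,\alpha)|^2\big)+o(1).
\]
Put $q_\alpha(x)=\int(1-|\hat\gamma(\alpha)|^2)\,Q_x(d\gamma)$. From \eqref{eq:cov}, \eqref{eq:young} and \eqref{eq:strong}, it follows that
\[
\lim_{M\to\infty}\int|\phi_M^-\phi_M^+|\,q_\alpha\,dm=0 .
\]
Thus $\phi_M^-\phi_M^+\to0$ in measure on $\{q_\alpha>0\}$.

Now let $\epsilon>0$ be arbitrary, with $\Lambda$ as before. For all sufficiently small $\alpha$ and all $M$,
\[
\|\mathbf 1_Y-\phi^\pm_M\|_1\le2\epsilon+\int\omega(y,\Lambda|\alpha|)\,dm\le3\epsilon .
\]
Hence $m(Y\cap\{q_\alpha>0\})\le6\epsilon$ for these $\alpha$. If $\gamma$ is not a Dirac measure, then $\{\alpha:|\hat\gamma(\alpha)|=1\}$ lies in a countable union of hyperplanes. By Fubini's theorem, for almost every $\alpha$ we have $q_\alpha>0$ almost everywhere on $G$. Therefore $m(G\cap Y)\le6\epsilon$.
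\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $T_1,\dots,T_{n_u}$ be volume-preserving $C^1$ diffeomorphisms of $X$ that satisfy (A0) and (A1). Suppose that they satisfy (A2) or are isometries. Then there are $\delta>0$ and $N_0$ such that every Markov model of resolution at most $\delta$ has
\[
\max_{N\le N_0}\err_N\ge\delta .
\]
In particular, there is no faithful sequence.
\end{theorem}

\begin{proof}
Otherwise, for each $j$ there is a model of resolution at most $1/j$ with $\err_N<1/j$ for all $N\le j$. These models form a faithful sequence. Propositions \ref{prop:off} and \ref{prop:on} then contradict \eqref{eq:G}.
\end{proof}

\begin{remark}
(\textbf{Consequence for the linear program}) The distance $W(\mu_N,\tilde\mu_N)$ is convex in each $\lambda_n$ separately, so $\err_N$ is attained by a deterministic cell law. Take its prediction as the target in the program of \cite{egb}. The law gives the only feasible point with its pattern of zeros, and hence a vertex. So, for every sufficiently fine partition, there are a horizon $N\le N_0$, a target and a vertex, optimal for $c=0$, whose controller misses the target by at least $\delta$. The target may depend on the partition. We do not claim that the optimal controller fails for every cost and target.
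\end{remark}

\section{EXISTENCE OF FAITHFUL MODELS}

For the converse direction, a standard tower construction is enough. Given a set $B\subset X$, let $O_B(x)$ be the set of states that can be reached from $x$, including $x$ itself, when trajectories are stopped at their first visit to $B$.

\begin{proposition}\label{prop:exist}
Suppose that for every $\epsilon>0$ there is a Borel set $B$ with $m(B)\le\epsilon$ such that $O_B(x)$ is finite for almost every $x$. Then there is a faithful sequence of Ulam models. The hypothesis holds if the $T_k$ generate an amenable group.
\end{proposition}

\begin{proof}
Fix $\epsilon$, such a set $B$, and a partition $\zeta$ with cells of diameter at most $\epsilon$. Regard $O_B(x)$ as a graph rooted at $x$. It has an edge labeled $k$ from $y$ to $T_ky$ for each vertex $y\notin B$, and each vertex is labeled by its cell in $\zeta$. Call the isomorphism class of this graph the {\it type} of $x$. For $x\notin B$, the type of $x$ determines the type of $T_kx$, and $|O_B(T_kx)|\le|O_B(x)|$.

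Choose $M$ so that $B'=\{x:|O_B(x)|>M\}$ has measure at most $\epsilon$. Partition $X\setminus B'$ by its finitely many types, and partition $B'$ by $\zeta$. Merge each null piece into a piece of positive measure in the same cell of $\zeta$. Up to null sets, each $T_k$ maps each cell outside $B\cup B'$ into a single cell. Under any cell law, the system and the Ulam chain can therefore be coupled to occupy the same cell until the system visits $B\cup B'$. The density of $x_n$ is at most $n_u^n$. Hence
\[
\err_N\le\epsilon+2\epsilon\operatorname{diam}(X)\sum_{n<N}n_u^n ,
\]
which proves the first assertion.

For a measure-preserving action of a countable amenable group, the Ornstein--Weiss theorem \cite{ow} states that the orbit relation is, outside a null set, an increasing union of Borel equivalence relations $\mathcal R_l$ with finite classes. Let $B$ be the set of $x$ with $(x,T_kx)\notin\mathcal R_l$ for some $k$. Its measure tends to zero as $l\to\infty$, and $O_B(x)$ lies in the $\mathcal R_l$-class of $x$.
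\end{proof}

\begin{remark}
(\textbf{Amenability is not necessary}) Append to any of our systems an uncontrolled coordinate that undergoes an irrational rotation of the circle. Proposition \ref{prop:exist} applies to the enlarged system, with $B$ the set on which this coordinate lies in a short arc. Thus nonamenability cannot replace the assumptions of Theorem \ref{thm:main}.
\end{remark}

\section{EXAMPLES}

In this section, we verify the assumptions of Theorem \ref{thm:main} for three classes of systems.

\subsection{Example 1: Rotations and Controllable Systems}

Let $X$ be the sphere $S^2$ or the attitude space $SO(3)$. Let the inputs act by rotation matrices that have algebraic entries and generate a dense subgroup of $SO(3)$. By a theorem of Bourgain and Gamburd \cite{bg}, applied to their lifts to $SU(2)$, such matrices have no asymptotically invariant sequence of unit vectors of mean zero. So (A1) holds. Assumption (A0) is clear, and hence these systems have no faithful models.

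More generally, (A1) follows from local controllability of the lifted system on measures.

\begin{proposition}\label{prop:ctrb}
Suppose that there are $N$ and $\epsilon\in(0,1)$ such that stochastic state feedback laws with inputs in $\tilde U$ can steer $m$, in $N$ steps, to every probability density with values in $[1-\epsilon,1+\epsilon]$. Then (A1) holds.
\end{proposition}

\begin{proof}
Let $m(A)\le1/2$, and steer $m$ to a density that equals $1+\epsilon$ on $A$. The state must cross into $A$ with probability at least $\epsilon m(A)$. Since the density of $x_n$ is at most $n_u^n$,
\[
\epsilon\,m(A)\le Nn_u^N\sum_km(T_k^{-1}A\setminus A).
\]
Thus the reversible Markov operator $(A_1+A_1^*)/2$ has a positive Cheeger constant. By Cheeger's inequality \cite{ls}, its spectrum on functions of mean zero is bounded away from $1$. This implies (A1).
\end{proof}

The hypothesis holds with $N=1$ whenever $A_1$ has norm $\theta<1$ on functions of mean zero, for instance for the rotations above when the identity is an input. Indeed, let $B=\bigcup_kT_k^{-1}A$, $a=m(A)$ and $b=m(B)$. Then $\langle A_1\mathbf 1_A,1-\mathbf 1_B\rangle=0$, which gives $a(1-b)\le\theta^2(1-a)b$. If $(1+\epsilon)\theta^2\le1-\epsilon$, every admissible target $\mu^f$ therefore satisfies $\mu^f(A)\le m(B)$. By Strassen's theorem \cite{strassen}, $m$ and $\mu^f$ have a coupling on the union of the graphs of the $T_k$, and this coupling defines the feedback law.

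\subsection{Example 2: An Open Class of Nonlinear Systems}

Let $\operatorname{Gr}(X)$ be the compact bundle of nonzero proper subspaces of the tangent spaces. The next result is close in spirit to the essential spectral gap that DeWitt and Dolgopyat \cite{dd} prove for systems that are coexpanding on average.

\begin{proposition}\label{prop:gr}
Let $d\ge2$ and let the $T_k$ be $C^\infty$. If their derivatives preserve no common probability measure on $\operatorname{Gr}(X)$, then (A1) and (A2) hold.
\end{proposition}

\begin{proof}
An invariant distribution would push the normalized volume of its domain forward to an invariant measure on $\operatorname{Gr}(X)$. So (A2) holds.

Suppose that $(f_l)$ violates (A1). By the existence theorem for microlocal defect measures \cite{gerard}, there are a subsequence and a probability measure $\sigma$ on the cosphere bundle such that $\langle Af_l,f_l\rangle\to\int a\,d\sigma$ for every classical pseudodifferential operator $A$ of order zero with principal symbol $a$. Conjugating $A$ by the unitary operator $f\mapsto f\circ T_k$ composes $a$ with the cotangent lift of $T_k$ or its inverse. It does not change the limit, because $f_l\circ T_k-f_l\to0$. Hence $\sigma$ is invariant. Sending each covector to its kernel gives an invariant measure on $\operatorname{Gr}(X)$, a contradiction.
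\end{proof}

The hypothesis is open in the $C^1$ topology, because limits of invariant measures are invariant. It holds for the maps $(s,t)\mapsto(s+t,t)$ and $(s,t)\mapsto(s,s+t)$ of $\T^2$. Indeed, the only measure on lines that either derivative preserves is the Dirac measure at its own axis. For this pair and all nearby pairs, the solutions of $T_1x=T_2x$ are isolated, so (A0) holds. Thus no smooth area-preserving pair that is sufficiently $C^1$-close to this one has faithful models.

\subsection{Example 3: Additive Control on the Torus}

Let $F$ be a smooth area-preserving diffeomorphism of $\T^2$, let $U\subset\R^2$ be compact with nonempty interior, and consider
\begin{equation}\label{eq:add}
x_{n+1}=F(x_n)+u_n,\qquad u_n\in\tilde U\subset U .
\end{equation}
This is a periodic counterpart of the double-gyre example in \cite{egb}. That example is posed on a rectangle, with dynamics modified at the boundary, and is not itself covered. We call $F$ a {\it shear} if, in some linear coordinates, its lift to $\R^2$ has the form
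\begin{equation}\label{eq:shear}
(s,t)\mapsto(as+\varphi(t),\,bt+b')
\end{equation}
with constants $a,b\ne0$ and $b'$.

\begin{theorem}\label{thm:torus}
If $F$ is affine or a shear, then system \eqref{eq:add} has a faithful sequence of Ulam models for every finite $\tilde U$. Otherwise, there is $\eta>0$ such that it has no faithful sequence of Markov models for any finite $\tilde U$ that is $\eta$-dense in $U$.
\end{theorem}

\begin{proof}
The maps \eqref{eq:shear} form a solvable group that contains the translations. An affine map and the translations also generate a solvable group. So the first assertion follows from Proposition \ref{prop:exist}.

Suppose that no $\eta$ as in the second assertion exists. Assumption (A0) holds for all sufficiently dense $\tilde U$. By Theorem \ref{thm:main} and Proposition \ref{prop:gr}, there are then arbitrarily dense input sets whose maps preserve a probability measure on $\operatorname{Gr}(\T^2)=\T^2\times\R\mathbb P^1$. A limit $\sigma$ of these measures is invariant under the derivative of $F+u$ for every $u\in U$. It is therefore invariant under translations by $U-U$, and hence under all translations. Thus $\sigma=m\otimes\sigma_0$, and every matrix $DF(x)$ preserves $\sigma_0$.

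We now use an argument of Furstenberg \cite{furst}. Let $H$ be the group of matrices of determinant $\pm1$ that preserve $\sigma_0$. If $H$ is compact, the lift of $F$ preserves a Euclidean metric, so $F$ is affine. Otherwise, an unbounded sequence in $H$ has, after normalization, a limit point of rank one. The measure $\sigma_0$ is carried by the kernel and the image of this matrix. So its support consists of one or two lines.

If there are two lines, the matrices $DF(x)$ permute them in a way that does not depend on $x$. In coordinates along these lines, the lift is $(f(s),g(t))$ or $(g(t),f(s))$, with $f'(s)g'(t)=\pm1$. Hence $F$ is affine.

If there is one line, take it as the $s$-axis. The lift is $(f(s,t),g(t))$ with $g'(t)\,\partial_sf=\pm1$. Thus $f=a(t)s+\varphi(t)$, where $a=\pm1/g'$. Since $\partial_tf=a'(t)s+\varphi'(t)$ is bounded, $a$ is constant. Hence $F$ is a shear.
\end{proof}

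The derivative of a shear has real eigenvalues. So the second case of Theorem \ref{thm:torus} includes every nonaffine $F$ whose derivative has nonreal eigenvalues at some point.

\section{CONCLUSIONS}

We have shown that, for volume-preserving systems with effective inputs, a spectral gap and no invariant distribution, no choice of small cells and local transition probabilities gives a Markov chain that is accurate for all of its own feedback laws. For these systems, performance guarantees must restrict the laws, use properties of the particular optimizer, or evaluate the laws on a finer model. Our proof gives no explicit values of $\delta$ and $N_0$, and it would be useful to have them. We also do not know whether (A2) can be omitted from Theorem \ref{thm:main}, or what the right criterion is for systems that do not preserve volume.

\end{document}
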